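\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ty}{\tilde y}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}

\title{Iterated-logarithm bounds for the last iterate of an adaptive linearized alternating direction multiplier method with a relaxation step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a fixed and sufficiently large proximal weight, linearized ADMM has squared KKT residual $O(1/N)$ at its $N$th iterate. Wang's adaptive method admits much smaller weights. It tests the weight only along the current step, and a safeguard multiplies the weight by $\rho$ when one of two monitored residuals grows. For convex problems with a saddle point, we prove that if the safeguard fires at most $J$ times, the squared residual is $O((\log\log N)^{J+1}/N)$. The constant depends only on the parameters, on $J$, on the initial distance and on the condition number of the first constraint matrix. We then construct, for every large $N$, a polyhedral problem on which this order is attained. The construction requires that the floor $\tau_{\min}$ of the weights can be reached and that $\rho^J\tau_{\min}<\sigma(4-\sigma)/4$, where $\sigma\in(0,2)$ is the relaxation factor. For $J\ge1$ it also requires $\sigma+1/\rho>1$ and relative weight reductions of size $O(1/k)$. Under these conditions the classical uniform rate fails, and each firing costs exactly one more factor $\log\log N$.
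\end{abstract}

\noindent\textbf{Keywords:} adaptive linearized ADMM, relaxation step, last iterate, lower bound.

\section{Introduction}

We study the two-block convex program
\begin{equation}\label{prob}
\min\{f(x)+g(y)\mid Ax+By=b\},
\end{equation}
where $f$ and $g$ are closed proper convex functions on Euclidean spaces and $B\neq0$. Constraints $x\in X$ and $y\in Y$ are included in $f$ and $g$ as indicator functions.

The alternating direction multiplier method (ADMM) \cite{GM} minimizes the augmented Lagrangian with penalty $\beta$ in $x$ and then in $y$. Its linearized form adds to the second subproblem the term
\[
\tfrac12\|y-y^k\|_D^2,\qquad D=\beta\bigl(\tau\|B^TB\|I-B^TB\bigr),
\]
which turns that subproblem into a proximal step for $g$. A smaller weight $\tau$ means a longer step. He, Ma and Yuan \cite{HMY} showed that, without relaxation, $3/4$ is the optimal lower limit for a fixed $\tau$.

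Wang \cite{Wang} goes below this limit by letting the weight $\tau_k$ vary. In that method the pair $v=(y,\lambda)$ is relaxed by a factor $\sigma\in(0,2)$, and a weight is accepted when
\[
(2-\sigma)\tau_k\|B^TB\|\,\|y^k-y^{k+1}\|^2>\varepsilon^{-1}\|B(y^k-y^{k+1})\|^2 .
\]
The method also has an unusual safeguard, which raises the weight whenever the primal or the dual residual grows by more than a summable relative tolerance. Taking the weights to be bounded, \cite{Wang} shows that $\|v^k-v^{k+1}\|\to0$ and concludes that the iterates converge. No rate is given, and the residual comparisons play no part in the proof.

For fixed parameters the rate is well understood. He and Yuan \cite{HY} proved $\|v^N-v^{N+1}\|^2=O(1/N)$ by showing that the step lengths decrease, and Davis and Yin \cite{DY} obtained $o(1/N)$ along each run of ADMM. Chen, Sun, Yuan, Zhang and Zhao \cite{CSYZZ} gave problems, depending on $N$, on which the squared KKT residual of ADMM is $\Omega(1/N)$. For adaptive primal--dual methods, Malitsky and Pock \cite{MP} use a similar acceptance test and bound an ergodic gap, while Jang, Sun, Yin and Ryu \cite{ALiA} bound a gap at the best iterate. Some adaptive extragradient methods retain the classical last-iterate rate \cite{SK}. It is natural to ask whether the theorem of \cite{Wang} can be improved in the same way.

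In general it cannot, and we determine the loss. Let $R$ be the initial distance to a saddle point, and consider runs in which the safeguard fires at most $J$ times. Theorem~\ref{upper} bounds the squared step length and the squared KKT residual at iteration $N$ by
\begin{equation}\label{rate}
C\,\frac{(\log\log N)^{J+1}}{N}\,R^2,
\end{equation}
where $C$ depends only on the parameters, $J$ and the condition number of $A$. This proof relies on the residual comparisons. Theorem~\ref{lower} shows that the order \eqref{rate} is attained, on problems depending on $N$, under conditions (H1) and (H2) of Section~4. The main condition is that the weights can become small enough. The case $J=0$ covers every $\sigma\in(0,2)$. It loses a factor $\log\log N$ although no trial weight is rejected and neither monitored residual ever increases.

The closest phenomenon known to us is the logarithmic loss at the last iterate of the subgradient method \cite{HLPR}, where each dyadic time scale before the horizon contributes a fixed amount. Here the relevant scales are $m,m^{1/2},m^{1/4},\dots$. The upper bound extends the comparison of consecutive steps in \cite{HY} to long lags, and adapts the weighted summation familiar from the proximal point algorithm \cite{Guler}. The lower bound uses convex interpolation \cite{THG}, and a frequency-domain view of subgradient inequalities that goes back to \cite{ZF}.

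Section 2 collects preliminaries. Section 3 states the algorithm and proves the upper bound. Section 4 constructs the examples, and Section 5 concludes.

\section{Preliminaries}

Dividing $f$, $g$ and $\lambda$ by $\beta$ and rescaling $y$, we assume throughout that
\[
\beta=1,\qquad \|B\|=1.
\]
All statements refer to these units. We write $\|v\|_H^2=v^THv$ and $\cond(A)=\|A\|\|A^\dagger\|$, where $A^\dagger$ is the pseudoinverse. No rank condition is imposed on $A$.

\subsection{Saddle points and the KKT residual}

Let $\cL(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)$. We assume that $\cL$ has a saddle point $(x^*,y^*,\lambda^*)$, and put $v^*=(y^*,\lambda^*)$ and $R=\|v^0-v^*\|$. The KKT residual of $w=(x,y,\lambda)$ is defined by
\[
\res(w)^2=\dist^2(A^T\lambda,\partial f(x))+\dist^2(B^T\lambda,\partial g(y))+\|Ax+By-b\|^2 .
\]

\subsection{Notation and basic inequalities}

One step with weight $\tau_k>0$ is
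\begin{equation}\label{step}
\left\{\begin{aligned}
x^{k+1}&\in\argmin_x\{f(x)-\ip{\lambda^k}{Ax}+\tfrac12\|Ax+By^k-b\|^2\},\\
\tl^k&=\lambda^k-(Ax^{k+1}+By^k-b),\\
\ty^k&=\argmin_y\{g(y)-\ip{\tl^k}{By}+\tfrac{\tau_k}2\|y-y^k\|^2\},\\
y^{k+1}&=y^k-\sigma(y^k-\ty^k),\qquad
\lambda^{k+1}=\lambda^k-\sigma(Ax^{k+1}+B\ty^k-b).
\end{aligned}\right.
\end{equation}
The first minimum is assumed to be attained. Put $\tilde w^k=(x^{k+1},\ty^k,\tl^k)$, $\tilde v^k=(\ty^k,\tl^k)$, $\cL_k=\cL(\tilde w^k)$ and
\[
a_k=y^k-\ty^k,\quad r_k=Ax^{k+1}+B\ty^k-b,\quad t_k=(a_k,r_k),\quad
H_k=\begin{pmatrix}\tau_kI&0\\0&I\end{pmatrix},\quad E_k=\|t_k\|_{H_k}^2 .
\]
Then
\begin{equation}\label{ids}
v^{k+1}=v^k-\sigma t_k,\qquad \tilde v^k=v^k-t_k-(0,Ba_k).
\end{equation}
The optimality conditions of the subproblems are
\begin{equation}\label{opt}
A^T\tl^k\in\partial f(x^{k+1}),\qquad B^T\tl^k+\tau_ka_k\in\partial g(\ty^k),
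\end{equation}
so $\res(\tilde w^k)\le\|H_kt_k\|$.

\begin{lemma}
For all $j$ and $k$,
\begin{gather}
\cL_j\ge\cL_k+\tau_k\ip{a_k}{\ty^j-\ty^k}+\ip{r_j}{\tl^k-\tl^j},\label{val}\\
\ip{H_kt_k-H_jt_j}{\tilde v^k-\tilde v^j}\ge0,\qquad \ip{H_kt_k}{\tilde v^k-v^*}\ge0.\label{mon}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{opt},
\[
f(x^{j+1})+g(\ty^j)\ge f(x^{k+1})+g(\ty^k)+\ip{\tl^k}{r_j-r_k}+\tau_k\ip{a_k}{\ty^j-\ty^k},
\]
which is \eqref{val}. Exchanging $j$ and $k$ and adding gives the first part of \eqref{mon}. The second follows in the same way, because the saddle point satisfies \eqref{opt} with $a=0$ and has $r=0$.
\end{proof}

\subsection{The monitored residuals}

The method monitors
\[
p^{k+1}=\|Ax^{k+1}+By^{k+1}-b\|,\qquad d^{k+1}=\|A^TB(y^{k+1}-y^k)\|.
\]
These two numbers control $Ba_k$ and $r_k$, but not $a_k$ itself.

\begin{lemma}\label{monitor}
For $k\ge1$ we have $p^{k+1}\le2\|t_k\|$, $d^{k+1}\le2\|A\|\|t_k\|$ and
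\[
\sigma\|Ba_k\|\le p^k+p^{k+1}+\|A^\dagger\|d^{k+1},\qquad \|r_k\|\le p^{k+1}+\|Ba_k\|.
\]
\end{lemma}

\begin{proof}
Let $\pi^k=Ax^k+By^k-b$. Then $\pi^{k+1}=r_k+(1-\sigma)Ba_k$ and $d^{k+1}=\sigma\|A^TBa_k\|$, which gives all but the third inequality. For that one, let $\Pi$ be the orthogonal projector onto $\ker A^T$. We have $\sigma\Pi Ba_k=\Pi(\pi^k-\pi^{k+1})$ and $\sigma\|(I-\Pi)Ba_k\|\le\|A^\dagger\|d^{k+1}$.
\end{proof}

\section{Algorithm and rate analysis}

\subsection{The algorithm}

\noindent\textbf{Algorithm 1} (Wang \cite{Wang}). Fix $\sigma\in(0,2)$, $\varepsilon\in(0,2-\sigma)$, $\gamma,\rho,\Upsilon>1$, $\tau_{\rm init}\ge\tau_{\min}>0$, $p^0,d^0>0$, and summable nonnegative sequences $(\eta_k)$ and $(s_k)$. Start from $v^0$ with $\tau_0=\tau_{\rm init}$. For $k=0,1,\dots$:

\smallskip
\noindent\textbf{Step 1.} Compute \eqref{step}, $\Theta_1=(2-\sigma)\tau_k\|y^k-y^{k+1}\|^2$ and $\Theta_2=\varepsilon^{-1}\|B(y^k-y^{k+1})\|^2$.

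\noindent\textbf{Step 2.} Accept if $\Theta_1>\Theta_2$ or $y^{k+1}=y^k$. Otherwise multiply $\tau_k$ by $\gamma$ and repeat Step 1.

\noindent\textbf{Step 3.} If $\Theta_1\ge(1+\Upsilon)\Theta_2$, set $\tau_{k+1}=\max\{\tau_k/(1+\eta_{k+1}),\tau_{\min}\}$. Otherwise set $\tau_{k+1}=\tau_k$.

\noindent\textbf{Step 4.} If $p^{k+1}>(1+s_k)p^k$ or $d^{k+1}>(1+s_k)d^k$, multiply $\tau_{k+1}$ by $\rho$. We then say that the safeguard \emph{fires} at iteration $k$.

\smallskip
From now on $\tau_k$ denotes the accepted weight. We have omitted the stopping test, read the symbol $r_k$ in Step 3 of \cite{Wang} as $\tau_k$, and scaled the proximal matrix by $\beta$ as the analysis in \cite{Wang} does.

The letters $C$ and $c$, and the constants implied by $O(\cdot)$, denote positive numbers that depend only on the parameters of Algorithm 1, on $J$ and on an upper bound for $\cond(A)$.

\subsection{Rate analysis}

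In this subsection $N\ge16$, and the safeguard fires at most $J$ times in iterations $0,\dots,N$. We write $\nu(j,l)=\sum_{k=j}^{l-1}|\tau_{k+1}-\tau_k|$. Part (b) of the first lemma is essentially Theorem 3.1 of \cite{Wang}.

\begin{lemma}\label{basic}
{\rm(a)} $\tau_{\min}\le\tau_k\le C$ for $k\le N$, and $\nu(0,N)\le C$.
{\rm(b)} $\sum_{k\le N}E_k\le CR^2$.
{\rm(c)} $E_{k+1}\le CE_k$ for $k<N$.
\end{lemma}

\begin{proof}
(a) A rejected weight is at most $1/(\varepsilon(2-\sigma))$. Hence
\[
\tau_k\le\rho^J\max\{\tau_{\rm init},\gamma/(\varepsilon(2-\sigma))\}.
\]
The decreases of $\tau_k$ sum to at most $C\sum\eta_k$, so its increases have a bounded sum too.

(b) Let $\vartheta=\sqrt{\varepsilon(2-\sigma)}<2-\sigma$. Step 2 gives $\|Ba_k\|^2\le\vartheta^2\tau_k\|a_k\|^2$, and so $2|\ip{r_k}{Ba_k}|\le\vartheta E_k$. By \eqref{ids} and \eqref{mon}, $\ip{H_kt_k}{v^k-v^*}\ge E_k+\ip{r_k}{Ba_k}$. Therefore
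\[
\|v^{k+1}-v^*\|_{H_k}^2\le\|v^k-v^*\|_{H_k}^2-\sigma(2-\sigma-\vartheta)E_k.
\]
Now sum, using $H_{k+1}\preceq(1+C|\tau_{k+1}-\tau_k|)H_k$ and (a).

(c) By \eqref{ids}, $\tilde v^{k+1}-\tilde v^k=-t_{k+1}-(0,Ba_{k+1})+O(\|t_k\|)$. Then \eqref{mon} gives
\[
\tfrac\sigma2E_{k+1}\le E_{k+1}+\ip{r_{k+1}}{Ba_{k+1}}\le C\|t_k\|(\|t_k\|+\|t_{k+1}\|),
\]
which implies (c).
\end{proof}

In the next three lemmas, $\mathcal I\subset[0,N]$ is an interval of integers on which
\begin{equation}\label{PD}
\|r_k\|\le P,\qquad\|Ba_k\|\le P,
\end{equation}
and $D=\max_{k\in\mathcal I}E_k$. We compare $E_k$ with the squared mean velocity over $h$ steps,
\[
W_h(k)=\frac{\|v^{k+h}-v^k\|_{H_k}^2}{\sigma^2h^2},\qquad W_1(k)=E_k.
\]
The comparisons will be iterated, so it is essential that their leading coefficients equal one.

\begin{lemma}\label{coarse}
Let $j\le i$, $h\ge1$, $[j,i+h-1]\subset\mathcal I$ and $\nu=\nu(j,i+h-1)$. Then
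\begin{gather}
W_h(j)\le E_j+C(h^{-1/2}+\nu)D,\label{up1}\\
W_h(i)+\frac{2-\sigma}{\sigma h^2}\sum_{k=j}^{i-1}\|t_{k+h}-t_k\|_{H_k}^2\le W_h(j)+C\,\frac{i-j}{h^2}P^2+C\nu D.\label{up2}
\end{gather}
\end{lemma}

\begin{proof}
Let $1\le m<h$ and $U=v^{j+m}-v^j$. We have $\|U\|\le Cm\sqrt D$ and $\tilde v^{j+m}-\tilde v^j=U+O(\sqrt D)$. Thus \eqref{mon} gives $\ip{H_jt_{j+m}}{U}\ge\ip{H_jt_j}{U}-C(1+m\nu)D$. Using $2\sigma\sqrt{E_j}\,\|U\|_{H_j}\le\|U\|_{H_j}^2/m+m\sigma^2E_j$, we obtain
\[
\|U-\sigma t_{j+m}\|_{H_j}^2\le\frac{m+1}m\|U\|_{H_j}^2+m\sigma^2E_j+C(1+m\nu)D.
\]
Division by $\sigma^2(m+1)$ gives
\[
(m+1)W_{m+1}(j)\le mW_m(j)+E_j+C(m^{-1}+\nu)D.
\]
Summing over $m$ and using $1+\log h\le C\sqrt h$ proves \eqref{up1}.

Next let $j\le k<i$, $U_k=v^{k+h}-v^k$ and $\Delta=t_{k+h}-t_k$. By \eqref{ids} and \eqref{mon},
\begin{equation}\label{lag}
\ip{H_k\Delta}{U_k}\ge\|\Delta\|_{H_k}^2+\ip{r_{k+h}-r_k}{B(a_{k+h}-a_k)}-Ch|\tau_{k+h}-\tau_k|D.
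\end{equation}
The middle term is at least $-4P^2$. Since $U_{k+1}=U_k-\sigma\Delta$,
\[
\|U_{k+1}\|_{H_{k+1}}^2\le\|U_k\|_{H_k}^2-\sigma(2-\sigma)\|\Delta\|_{H_k}^2+8\sigma P^2
+C\bigl(h|\tau_{k+h}-\tau_k|+h^2|\tau_{k+1}-\tau_k|\bigr)D.
\]
Summing over $k$ and using $\sum_k|\tau_{k+h}-\tau_k|\le h\nu$ proves \eqref{up2}.
\end{proof}

The next lemma returns from the mean velocity to a single step. It uses function values, and its cost $CP^2$ does not grow with $h$.

\begin{lemma}\label{fine}
Let $h\ge1$, $[i,i+h]\subset\mathcal I$ and $\nu=\nu(i,i+h)$. Then some $k\in(i,i+h]$ satisfies
\[
E_k\le W_h(i)+CP^2+C(h^{-1}+\nu)D.
\]
\end{lemma}

\begin{proof}
Put $l=i+h$, $Z=h^2P^2+(h+h^2\nu)D$ and
\[
S=\sum_{k=i}^{l-1}(\cL_k-\cL_l)=\sum_{k=i+1}^{l}(k-i)(\cL_{k-1}-\cL_k).
\]
By \eqref{ids} and \eqref{PD}, $\|\tl^k-\tl^j\|\le C|k-j|P$ on $\mathcal I$. Hence \eqref{val} with $j=l$ gives
\[
\cL_k-\cL_l\le\tau_i\ip{a_k}{y^k-y^l}+CZ/h.
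\]
Since $2\sigma\ip{a_k}{y^k-y^l}=\|y^k-y^l\|^2-\|y^{k+1}-y^l\|^2+\sigma^2\|a_k\|^2$, it follows that
\[
S\le\tfrac12\sigma h^2W_h(i)+CZ.
\]
On the other hand, $\ty^{k-1}-\ty^k=a_k+(\sigma-1)a_{k-1}$. So \eqref{val} with $j=k-1$ gives
\[
\cL_{k-1}-\cL_k\ge\sigma E_k+\frac{(\sigma-1)\tau_i}2\bigl(\|a_{k-1}\|^2-\|a_k\|^2-\|a_k-a_{k-1}\|^2\bigr)-C(P^2+\nu D).
\]
Multiply by $k-i$ and sum. Summation by parts shows that $\sum(k-i)(\|a_{k-1}\|^2-\|a_k\|^2)=O(hD)$. Inequality \eqref{up2} with lag one shows that $\sum\|a_k-a_{k-1}\|^2\le C(D+hP^2)$. Thus $S\ge\sigma\sum(k-i)E_k-CZ$. The two bounds for $S$, together with $\sum(k-i)\ge h^2/2$, prove the lemma.
\end{proof}

\begin{lemma}\label{loglog}
There is a constant $\nu_0>0$ such that, if $\mathcal I=[j,j']$ and $\nu(j,j')\le\nu_0$, then
\[
D\le2E_j+CP^2\log\log N.
\]
\end{lemma}

\begin{proof}
Choose $n\in\mathcal I$ with $E_n=D$. Let $h_0\ge2$ be an integer, and put $h_{\ell+1}=h_\ell^2$. Let $\Lambda\ge0$ be the least index with $n-j\le2h_\Lambda$. Then $\Lambda\le C\log\log N$.

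Starting from $j_\Lambda=j$, we construct indices $j_\ell\in(n-2h_\ell,n-h_\ell]$ for $\ell=\Lambda-1,\dots,0$. Given $j_{\ell+1}$, put $h=h_\ell$ and $i=n-2h$. Then $0\le i-j_{\ell+1}\le2h^2$. Applying \eqref{up1}, \eqref{up2} and Lemma~\ref{fine} in turn, we find $j_\ell$ with
\[
E_{j_\ell}\le E_{j_{\ell+1}}+CP^2+C\bigl(h_\ell^{-1/2}+\nu(j_{\ell+1},n-h_\ell)\bigr)D.
\]
Because $n-h_\ell\le j_{\ell-1}$ for $\ell\ge1$, the variations that occur here sum to at most $2\nu_0$. Also $\sum h_\ell^{-1/2}\le Ch_0^{-1/2}$. Finally, \eqref{up2} with lag one gives $E_n\le E_{j_0}+Ch_0P^2+C\nu_0D$. Altogether,
\[
D\le E_j+C(\Lambda+h_0)P^2+C(h_0^{-1/2}+\nu_0)D,
\]
with $C$ independent of $h_0$ and $\nu_0$. Choose these two numbers so that the last term is at most $D/2$.
\end{proof}

\begin{theorem}\label{upper}
Let $N\ge16$. Suppose that the safeguard fires at most $J$ times in iterations $0,\dots,N$, and that $J'$ of these firings occur after iteration $N/2$. Then
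\[
\|v^N-v^{N+1}\|^2+\res(\tilde w^N)^2\le C\,\frac{(\log\log N)^{J'+1}}N\,R^2 .
\]
Along any one run with bounded weights, the left side is $o(\log\log N/N)$.
\end{theorem}

\begin{proof}
Choose $j_*\in[N/2,N]$ with
\begin{equation}\label{best}
E_{j_*}\le\frac2N\sum_{N/2\le k\le N}E_k\le\frac{CR^2}N .
\end{equation}
Divide $[j_*,N]$ into at most $J'+1$ intervals by starting a new interval at each firing. Let $[j,j']$ be one of them. The safeguard does not fire at $j+1,\dots,j'$, so $p^{k+1}\le Cp^{j+1}$ and $d^{k+1}\le Cd^{j+1}$ for $j\le k\le j'$. By Lemma~\ref{monitor}, \eqref{PD} holds on $[j,j']$ with $P^2=CE_j$. (For $k=j$ this is immediate.)

By Lemma~\ref{basic}(a), $[j,j']$ splits into at most $C$ consecutive pieces, each of variation at most $\nu_0$. Apply Lemma~\ref{loglog} on each piece, always with the same $P$, and Lemma~\ref{basic}(c) between pieces. This gives $E_{j'}\le CE_j\log\log N$. Passing from each interval to the next by Lemma~\ref{basic}(c), we obtain
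\[
E_N\le C(\log\log N)^{J'+1}E_{j_*},
\]
which proves the first claim.

We always have $\tau_{k+1}\ge\tau_k/(1+\eta_{k+1})$, with an extra factor $\rho$ at a firing. Bounded weights therefore allow only finitely many firings. Then $J'=0$ for large $N$, and the sum in \eqref{best} tends to zero by Lemma~\ref{basic}(b).
\end{proof}

\begin{remark}
If \eqref{step} is run with a fixed weight $\tau>(2-\sigma)^{-2}$, the middle term of \eqref{lag} is at least $-\frac{2-\sigma}2\|\Delta\|_{H_k}^2$. Then $E_k$ is nonincreasing and $E_N=O(R^2/N)$, as in \cite{HY}. The loss exhibited below comes from the small weights that Step 2 admits.
\end{remark}

\section{Worst-case examples}

Fix $J\ge0$. We impose the following conditions on the parameters.
\begin{itemize}
\item[(H1)] $\rho^J\tau_{\min}<\sigma(4-\sigma)/4$, and $\tau_{\rm init}\le\tau_{\min}\prod_{k=1}^{k_0}(1+\eta_k)$ for some $k_0\ge0$.
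\item[(H2)] If $J\ge1$, then $\sigma+1/\rho>1$ and $\eta_k=O(1/k)$.
\end{itemize}
The experiments in \cite{Wang} use $\sigma=0.9$, $\rho=3$, $\tau_{\rm init}=0.75$, $\tau_{\min}=0.01$ and $\eta_k=0.25/\max\{1,k-l\}^2$, with $l$ equal to the number of constraints. For any fixed $l\ge20$, these values satisfy both conditions for $J=0,1,2,3$.

\begin{theorem}\label{lower}
Assume {\rm(H1)} and {\rm(H2)}. For every sufficiently large $N$ there are a finite-dimensional problem \eqref{prob} and a point $v^0\neq0$ with the following properties. The data are $A=I$, $b=0$, a diagonal matrix $B$ of norm one, the indicator function $f$ of $\{0\}$, and a maximum $g$ of finitely many affine functions. The origin is a saddle point. In iterations $0,\dots,N$, Algorithm 1 rejects no weight and its safeguard fires exactly $J$ times. With $R=\|v^0\|$,
\[
\min\bigl\{\|v^N-v^{N+1}\|^2,\ \res(\tilde w^N)^2\bigr\}\ge c\,\frac{(\log\log N)^{J+1}}N\,R^2 .
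\]
\end{theorem}

We first describe the idea. Take a coordinate in which $B$ is of order $\mu$. An oscillation of frequency $\mu$ and unit speed can be switched on in $\mu^{-2}$ steps, at the price of a bounded violation of convexity. If it passes through zero at the horizon, the monitored residuals hardly see it during the last $o(\mu^{-1})$ steps. For $\mu=2^{-2^\ell}$ the windows $[\mu^{-1},\mu^{-2})$ are disjoint, so about $\log\log N$ such oscillations fit in, and their squared speeds add at the horizon. Further coordinates restore convexity and keep the monitored residuals monotone. A firing allows the process to start again at the larger amplitude just reached.

\subsection{Blocks and interpolation}

We prescribe the trajectory and construct $g$ afterwards. A \emph{block} consists of a Euclidean space, a \emph{coupling} $\omega\in[0,1]$, vectors $\xi_{-1},\dots,\xi_{N+1}$ and numbers $g_0,\dots,g_N$. In a direct sum of blocks, $B$ acts on each block as multiplication by its coupling, and the numbers $g_k$ are added. Given weights $\tau_k\in[\tau_{\min},C]$, define
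\begin{equation}\label{block}
\begin{aligned}
y^k&=\xi_k-\xi_{k-1},& a_k&=(y^k-y^{k+1})/\sigma,& \ty^k&=y^k-a_k,\\
\lambda^k&=-B(\sigma\xi_k+(1-\sigma)y^k),\quad& F_k&=-B^2(\sigma\xi_k+(2-\sigma)y^k),\quad& q_k&=\tau_ka_k+F_k.
\end{aligned}
\end{equation}
Add an index $*$ with $\ty^*=q_*=0$ and $g_*=0$. For distinct $j,k\in\{0,\dots,N,*\}$ define the \emph{gap}
\[
G(j,k)=g_j-g_k-\ip{q_k}{\ty^j-\ty^k}.
\]
Gaps add under direct sums. Scaling a block by $\alpha$ means multiplying $\xi_k$ by $\alpha$ and $g_k$ by $\alpha^2$; this multiplies its gaps by $\alpha^2$. Complex spaces are regarded as real spaces, with the real part of the inner product.

\begin{lemma}\label{interp}
Suppose that all gaps of a sum of blocks are positive. Let $g(y)=\max_k\{g_k+\ip{q_k}{y-\ty^k}\}$, where $k=*$ is included, and let $A$, $b$, $f$ be as in Theorem~\ref{lower}. Then the origin is a saddle point, the vectors \eqref{block} satisfy \eqref{step} for $0\le k\le N$, and
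\[
\res(\tilde w^k)\ge\tau_k\|a_k\|,\qquad p^{k+1}=\|By^{k+1}\|,\qquad d^{k+1}=\|B(y^{k+1}-y^k)\|.
\]
\end{lemma}

\begin{proof}
Only the $k$th affine function is active at $\ty^k$, so $\partial g(\ty^k)=\{q_k\}$. For $k=*$ this shows that the origin is a saddle point. We have $x^{k+1}=0$, and substitution gives $\lambda^{k+1}=\lambda^k-\sigma B\ty^k$ and $F_k=B(\lambda^k-By^k)=B^T\tl^k$. Thus \eqref{opt} holds, and the remaining claims follow.
\end{proof}

A trajectory can also be continued by prescribing $q_k$. This determines $\xi_{k+1}$ from $\xi_{k-1}$ and $\xi_k$. If $\|B\|$ is small, it likewise determines $\xi_{k-1}$ from $\xi_k$ and $\xi_{k+1}$.

\begin{lemma}\label{cont}
Consider a sum of blocks whose couplings are at most a sufficiently small $\omega$. During $T\le1/\omega$ steps of forward or backward continuation, the pair $S_k=(F_k,By^k)$ changes by at most $C\omega T(\|S\|+\max\|q_k\|)$, where $S$ is its starting value.
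\end{lemma}

\begin{proof}
We have
\[
By^{k+1}-By^k=\frac\sigma{\tau_k}B(F_k-q_k),\qquad F_{k+1}-F_k=-B\bigl(2By^{k+1}-(2-\sigma)By^k\bigr).
\]
Hence $\|S_{k+1}-S_k\|\le C\omega(\|S_k\|+\|q_k\|)$. For small $\omega$ the same bound holds with $S_{k+1}$ on the right. Gronwall's inequality finishes the proof.
\end{proof}

\subsection{A reserve of convexity}

The next lemma is where the smallness of the weights is used.

\begin{lemma}\label{reserve}
Let all weights equal $\tau\in(0,\sigma(4-\sigma)/4)$. There is a sum of three blocks, with couplings $1$, $0$ and $1$, such that
\[
G(j,k)\ge2,\qquad G(k,*)\ge1,\qquad G(*,k)\ge1\qquad(0\le j,k\le N,\ j\ne k).
\]
Moreover, $\|By^k\|$ and $\|B(y^k-y^{k-1})\|$ do not depend on $k$, and $\|\xi_k\|$ and $|g_k|$ are bounded in terms of $\sigma$ and $\tau$ only.
\end{lemma}

\begin{proof}
If $\xi_k$ is a multiple of $z^k$, then \eqref{block} gives
\begin{equation}\label{Gamma}
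\ty^k=\frac{(z-1)(z-1+\sigma)}{\sigma z}\,\xi_k,\qquad q_k=\Gamma_\omega(z)\ty^k,\qquad
\Gamma_\omega(z)=-\frac{\tau(z-1)^2+2\sigma\omega^2(z-1)+\sigma^2\omega^2}{(z-1)(z-1+\sigma)}.
\end{equation}
The denominator has no zero on the unit circle other than $1$. We have
\[
\kappa:=\Gamma_1(-1)=\frac{\sigma(4-\sigma)-4\tau}{2(2-\sigma)}>0,
\]
and, as $\varphi\downarrow0$,
\[
\Gamma_1(-e^{i\varphi})=\kappa+O(\varphi),\quad
\Gamma_0(e^{i\varphi})=-\frac{i\tau\varphi}\sigma(1+O(\varphi)),\quad
\Gamma_1(e^{i\varphi})=\frac{i\sigma}\varphi(1+O(\varphi)).
\]
The last two numbers are almost imaginary and point in opposite directions. Let $\varphi_0$ be small. For $\varphi\in[\varphi_0,2\varphi_0]$ we can therefore choose continuous $w_0(\varphi),w_1(\varphi)\ge0$, with $w_0w_1=0$, so that
\[
\kappa(\varphi):=\Gamma_1(-e^{i\varphi})+w_0\Gamma_0(e^{i\varphi})+w_1\Gamma_1(e^{i\varphi})
\]
is real. The two added terms are $O(\varphi_0)$.

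Take three copies of $L^2([\varphi_0,2\varphi_0];\mathbb C)$ with normalized measure, and write $\avg$ for the integral. Give them the couplings $1,0,1$, and choose $\xi_k$ by \eqref{Gamma} so that
\[
\ty^k=\bigl((-1)^ke^{ik\varphi},\ \sqrt{w_0}\,e^{ik\varphi},\ \sqrt{w_1}\,e^{ik\varphi}\bigr).
\]
In each copy, restrict to the real span of the finitely many $\xi_k$. The norms in the statement are independent of $k$ and $N$. Also $\ip{q_k}{\ty^j}=\Psi(k-j)$, where, uniformly in $m$,
\[
\Psi(m)=\avg\bigl(\kappa(\varphi)\cos m\varphi\bigr)\quad(m\text{ even}),\qquad
\Psi(m)=-\kappa\avg\cos m\varphi+O(\varphi_0)\quad(m\text{ odd}).
\]
For $m\ne0$ and $x=m\varphi_0/2$ we have $\avg\cos m\varphi=\cos(3x)\sin(x)/x$. This number is at least $-3/\pi$, since it is nonnegative for $|x|\le\pi/6$. It is also at most $\sin(\varphi_0/2)/(\varphi_0/2)<1$.

For small $\varphi_0$ we conclude that $\Psi(0)-\Psi(m)\ge\kappa(1-3/\pi)/2$ when $m$ is odd, and that $\Psi(0)-\Psi(m)\ge\frac\kappa2(1-\avg\cos m\varphi)$ when $m$ is even. Fix such a $\varphi_0$ and put $g_k=\Psi(0)/2$. Then $G(j,k)=\Psi(0)-\Psi(k-j)$ and $G(k,*)=G(*,k)=\Psi(0)/2$. All these gaps have a positive lower bound independent of $N$, and it remains to rescale.
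\end{proof}

\subsection{Oscillations on doubly exponential scales}

Put $\mu_\ell=2^{-2^\ell}$. For an integer $L$ and $0\le n\le J$, let
\[
\ell_n=2L(J+1-n),\qquad T_n=4\mu_{\ell_n}^{-2},\qquad T_{J+1}=0,\qquad N_n=N-T_{n+1}.
\]
Take the largest $L$ with $T_0\le N^{1/10}$, so that $L$ has the order $\log\log N$. Below, $N$ is large and $o(1)$ refers to $N\to\infty$.

\emph{Phase} $0$ is $\{-1,\dots,N_0\}$, and phase $n\ge1$ is $\{N_{n-1}+1,\dots,N_n\}$. The index $N+1$ is added to phase $J$. The safeguard will fire at $N_0,\dots,N_{J-1}$. Accordingly, we prescribe $\tau_0=\tau_{\rm init}$ and
\begin{equation}\label{weights}
\tau_{k+1}=\max\Bigl\{\frac{\tau_k}{1+\eta_{k+1}},\tau_{\min}\Bigr\}\cdot
\begin{cases}\rho,&k\in\{N_0,\dots,N_{J-1}\},\\1,&\text{otherwise.}\end{cases}
\end{equation}
By (H1), $\tau_k=\tau_{\min}$ for $k_0\le k\le N_0$. Let $\bar\tau_k=\tau_k$ in phase $0$, and $\bar\tau_k=\rho^n\tau_{\min}$ in phase $n\ge1$. By (H2),
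\begin{equation}\label{close}
|\tau_k-\bar\tau_k|\le CN^{-9/10}.
\end{equation}
Finally, define the exceptional sets
\[
\cX_{-1}=\{0,\dots,k_0-1\},\qquad \cX_n=\{N_n,\dots,N_n+10\}\quad(0\le n<J),\qquad\cX_J=\emptyset.
\]

\begin{lemma}\label{engine}
For each $0\le n\le J$ there is a sum of blocks, vanishing for $k\le N-T_n$, which has the following properties for the weights $\bar\tau_k$.
\begin{itemize}
\item[\rm(a)] $\|By^k\|\le C$ and $\|y^k\|\le CN^{1/20}$ for all $k$.
\item[\rm(b)] $\|a_k\|\ge c\sqrt L$ for $N_n\le k\le N$.
\item[\rm(c)] $G(j,k)\ge cL\,\mathbf 1[j\in\cX_n\text{ or }k\in\cX_n]-C\,\mathbf 1[k\text{ is in phase }n]$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\tau=\rho^n\tau_{\min}$ and $m=N_n-k$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\emph{1. One oscillator.} For a small scale $\mu$ and a frequency $\varphi\in[\mu,2\mu]$, put $z=e^{i\varphi}$ and
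\[
\omega=\frac{\sqrt\tau\,|z-1|}\sigma,\qquad \xi_k=\chi(\mu^2m)\frac{z^{1-m}}{\mu(z-1)}\qquad(k\le N_n).
\]
With the weight $\tau$, formula \eqref{block} becomes
\[
q_k=-\frac\tau\sigma(\xi_{k+1}-2\cos\varphi\;\xi_k+\xi_{k-1})-(2-\sigma)\omega^2y^k\qquad(k<N_n).
\]
Let $\chi_+,\chi_0,\chi_-$ be the values of the cutoff at $k+1,k,k-1$. The first bracket equals
\[
\frac{z^{1-m}}{\mu(z-1)}\bigl[(\chi_+-2\chi_0+\chi_-)\cos\varphi+i(\chi_+-\chi_-)\sin\varphi\bigr]=O(\mu),
\]
and it is zero for $\mu^2m\le1/2$. In that range $y^k=z^{-m}/\mu$ exactly. In general,
\begin{equation}\label{osc}
y^k=\chi_0\frac{z^{-m}}\mu+O(1),\qquad \ty^k=\chi_0\frac{z^{-m}}\mu+O(1),\qquad q_k=O(\mu),
\end{equation}
and all three vanish for $\mu^2m\ge3$. For $1\le m\le1/\mu$ we also have
\begin{equation}\label{inc}
\ty^k-\ty^{k-1}=i(\varphi/\mu)z^{-m}+O(\mu).
\end{equation}

\emph{2. The sum up to time $N_n$.} For each $\ell$ with $\ell_n-L\le\ell<\ell_n$, take the imaginary part of the oscillator with $\varphi=\mu=\mu_\ell$. This gives $L$ real blocks.

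Add a \emph{packet} of complex oscillators of scale $\mu=\mu_{\ell_n}$. Their frequencies form a finite uniform grid in $[\mu,2\mu]$, and the inner product is averaged over the grid. We take the grid so fine that
\begin{equation}\label{dephase}
|\avg z^{-m}|\le0.99\qquad\text{for }1/(2\mu)\le m\le3\mu^{-2}.
\end{equation}
This is possible because the limit under refinement is $|\sin x|/x<0.9897$, where $x=\mu m/2\ge1/4$. All these oscillators vanish for $m\ge\frac34T_n$. They are therefore supported in phase $n$, at indices where $\bar\tau_k=\tau$.

Let $h_\ell(m)=\min\{1,\mu_\ell m\}$ if $\mu_\ell^2m\le3$, and $h_\ell(m)=0$ otherwise. The $\ell$th real block has $y^k=-\sin(\mu_\ell m)/\mu_\ell$ for $m\le1/\mu_\ell$. Hence it satisfies
\[
|\omega y^k|\le Ch_\ell(m),\qquad |q_k|\le C\mu_\ell h_\ell(m).
\]
If $\ell$ is the first index with $\mu_\ell^2m\le3$, then $\mu_{\ell+1}m\le3$, and the later scales decrease at least geometrically. Thus
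\begin{equation}\label{sparse}
\sum_\ell h_\ell(m)\le7\qquad\text{for every }m\ge0.
\end{equation}
Together with \eqref{osc} for the packet, this proves (a) for $k\le N_n$.

\emph{3. A half-space containing the past.} Let $U$ be the vector equal to $1$ in every real block and to $K(10+i)$ on the packet, where $K$ is a large constant. Put $u_k=\ip U{\ty^k}$. We claim that
\begin{equation}\label{half}
u_k\le u_{N_n-1}\qquad\text{for }k\le N_n-2\text{ and for }k=*.
\end{equation}
Consider the contributions to $u_{N_n-1}-u_k$ when $m\ge2$. A real block of scale $\mu$ contributes a nonnegative amount if $m\le1/(2\mu)$, by \eqref{inc}, and at least $-C/\mu$ otherwise. Together the real blocks contribute at least $-C\min\{m,\mu_{\ell_n}^{-1}\}$.

For the packet let $\mu=\mu_{\ell_n}$. If $m\le1/(2\mu)$, it contributes at least $Km/4$. This follows from \eqref{inc}, because $\cos x+10\sin x\ge1$ on $[0,1]$. For larger $m$, \eqref{osc} and \eqref{dephase} show that it contributes at least
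\[
K\Bigl(\frac{10-0.99\sqrt{101}}\mu-C\Bigr)\ge\frac K{25\mu}.
\]
A large $K$ thus gives \eqref{half}. The case $k=*$ is included because $\ty^*=\ty^0=0$.

\emph{4. Continuation.} For $N_n\le k\le N$ prescribe
\[
q_k=\theta\min\{12,k-N_n+1\}\,U,
\]
where $\theta>0$ is a small constant if $n<J$, and $\theta=0$ if $n=J$. Let $V$ be the vector equal to $1$ in every real block and to $i\varphi/\mu_{\ell_n}$ on the packet. Then $\|U\|^2$, $\|V\|^2$ and $\ip UV$ all equal $L+O(1)$. The explicit formulas give $F_{N_n}=\frac\tau\sigma V+o(1)$ and $a_{N_n-1}=-V/\sigma+o(1)$.

The couplings are $O(\mu_{\ell_n-L})$, there are $T_{n+1}+1$ steps, and $\mu_{\ell_n-L}(T_{n+1}+1)\sqrt L\to0$. By Lemma~\ref{cont}, $F_k$ and $By^k$ change by $o(1)$. Consequently
\begin{equation}\label{vel}
-a_k=\frac{\tau}{\sigma\bar\tau_k}V+O(\theta\sqrt L)+o(1)\qquad(N_n-1\le k\le N).
\end{equation}
For small $\theta$ this proves (b). The displacement during the continuation is $o(1/\mu_{\ell_n-L})$. Hence $y^k$ and $\ty^k$ remain $O(1/\mu)$ in each real block and in the packet, where $\mu$ is the respective scale. This completes (a).

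\emph{5. The gaps.} By the last bound, \eqref{osc} and \eqref{sparse},
\begin{equation}\label{defect}
|\ip{q_k}{\ty^j-\ty^k}|\le C\qquad\text{for }k<N_n\text{ and all }j,
\end{equation}
and the left side is zero if $k$ precedes phase $n$. For $n=J$ we take $g_k=0$, and (c) follows.

Let $n<J$. For $k\ge N_n$, equation \eqref{vel} gives
\[
u_k-u_{k-1}=\frac\tau\sigma\Bigl(\frac1{\bar\tau_k}+\frac{\sigma-1}{\bar\tau_{k-1}}\Bigr)L+O(\theta L)+o(L).
\]
Since $\bar\tau_k\le\rho\bar\tau_{k-1}$ and $\sigma+1/\rho>1$, this is at least $cL$ for small $\theta$. Fix such a $\theta$. Let $\psi$ be the continuous nondecreasing function that is zero up to $u_{N_n-1}$, rises linearly by $\theta$ on each segment $[u_{l-1},u_l]$ with $N_n\le l\le N_n+11$, and is constant afterwards. Put $g_k=\int_{-\infty}^{u_k}\psi$. By \eqref{half},
\[
G(j,k)=\int_{u_k}^{u_j}\bigl(\psi(u)-\psi(u_k)\bigr)\,du-\mathbf 1[0\le k<N_n]\ip{q_k}{\ty^j-\ty^k}.
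\]
The integral is nonnegative. If $j$ or $k$ lies in $\cX_n$, the interval of integration contains one of the twelve segments, so the integral is at least $\theta cL/2$. With \eqref{defect}, this proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

Let $M$ be large and $\delta>0$ small. Both are fixed below, independently of $N$. The constants $c$ and $C$ do not depend on them, although the threshold for $N$ does. Put
\[
\alpha_n=(\delta\sqrt L)^n\qquad(0\le n\le J).
\]
We form the direct sum of the following six families. The carrier is built with the weights $\tau_k$, and all other blocks with the weights $\bar\tau_k$.

\medskip\noindent
\emph{(i) Oscillations.} For each $n$, take the sum in Lemma~\ref{engine}, scaled by $\alpha_n$.

\medskip\noindent
\emph{(ii) A carrier.} This block will make Step 2 accept in phase $0$. Let $\omega=N^{-1/2}$ and $\tau=\tau_{\min}$, and let $\zeta$ be a zero of the numerator of $\Gamma_\omega$ in \eqref{Gamma}. The two zeros are complex conjugates, so
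\[
|\zeta-1|^2=\frac{\sigma^2}{\tau N},\qquad|\zeta|^2=1-\frac{\sigma(2-\sigma)}{\tau N}.
\]
Put $\xi_k=M\zeta^{k+1}/(\omega(\zeta-1))$ for $k_0-1\le k\le N_0$. Then $q_k=0$ for $k_0\le k<N_0$. Continue in both directions with $q_k=0$, and put $g_k=0$. All gaps of this block are zero.

For $k_0\le k\le N_0$ we have $|\omega y^k|=M|\zeta|^k$ and $cM\le|F_k|\le CM$. By Lemma~\ref{cont}, $\omega y^k$ and $F_k$ change by $o(1)$ during each continuation. Since $a_k=-F_k/\tau_k$ and $\lambda^0=F_0/\omega+\omega y^0$, the carrier satisfies
\begin{equation}\label{carrier}
|a_k|\ge cM,\qquad|\omega a_k|=o(1)\quad(0\le k\le N),\qquad\|v^0\|\le CM\sqrt N.
\end{equation}

\medskip\noindent
\emph{(iii) Equalizers.} These blocks cancel the fluctuations of the monitored residuals. Let $P_k$ and $Q_k$ be the total contributions of (i) and (ii) to $\|By^k\|^2$ and to $\|B(y^k-y^{k-1})\|^2$. In phase $0$, subtract from $P_k$ the nonincreasing quantity $M^2|\zeta|^{2\max\{k,k_0\}}$. For large $N$ we then have $|P_k|,|Q_k|\le C\alpha_n^2$ in phase $n$.

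For each $n$ take a block with coupling $1$ and $g_k=0$, in which $\xi_k=0$ outside phase $n$. Within phase $n$ prescribe the Gram matrix
\[
\|\xi_k\|^2=C_0\alpha_n^2,\qquad\ip{\xi_k}{\xi_{k-1}}=\tfrac12P_k,\qquad
\ip{\xi_k}{\xi_{k-2}}=P_k+P_{k-1}-\tfrac12Q_k,
\]
with zeros outside this band. For a large constant $C_0$ the matrix is diagonally dominant, so such vectors exist. Whenever all the $\xi$'s involved belong to phase $n$,
\begin{equation}\label{equal}
\|y^k\|^2=2C_0\alpha_n^2-P_k,\qquad\|y^k-y^{k-1}\|^2=6C_0\alpha_n^2-Q_k.
\end{equation}
The gap $G(j,k)$ of this block is $O(\alpha_n^2)$, and it is zero unless $k$ is in or adjacent to phase $n$.

\medskip\noindent
\emph{(iv) Reserves.} For each $n$, take the sum in Lemma~\ref{reserve} with $\tau=\rho^n\tau_{\min}$, as (H1) permits. Scale it by $C_1\alpha_n$, and replace $\xi_k$ and $g_k$ by zero outside phase $n$.

\medskip\noindent
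\emph{(v) Pulses.} For each $0\le n<J$, take a real block with coupling $1$, $g_k=0$ and $\xi_{-1}=0$, in which
\[
(y^{N_n+1},\dots,y^{N_n+10})=C_2\alpha_{n+1}(28,8,-8,-7,-6,-5,-4,-3,-2,-1)
\]
and all other $y^k$ are zero. The entries sum to zero, so $q_k=0$ outside $\cX_n$.

\medskip\noindent
\emph{(vi) A starting block.} Take a real block with coupling $0$, $y^0=C_3$ and
\[
y^{k+1}=\Bigl(1-\frac{\sigma\tau_{\min}}{\bar\tau_k+\tau_{\min}}\Bigr)y^k,\qquad g_k=\tfrac12\tau_{\min}(\ty^k)^2.
\]
Then $q_k=\tau_{\min}\ty^k$ and $G(j,k)=\frac12\tau_{\min}(\ty^j-\ty^k)^2$. The numbers $\ty^k=\bar\tau_ky^k/(\bar\tau_k+\tau_{\min})$ are positive and exponentially decaying. In phase $0$ they are strictly decreasing and independent of $N$. Hence $G(j,k)\ge cC_3^2$ if $j$ or $k$ lies in $\cX_{-1}$.

\medskip
It remains to choose $C_1,C_2,C_3,\delta,M$, in this order, and to check the run.

\medskip\noindent
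\emph{Choice of $C_1$.} Call an index in $\{0,\dots,N\}$ \emph{regular} if it lies in no $\cX_n$. At a regular index of phase $n$, the data of the $n$th reserve are unaffected by the truncation. Outside phase $n$ and $\cX_{n-1}\cup\cX_n$, they equal the data at $*$. All its gaps are $O(C_1^2\alpha_n^2)$. Its gaps are therefore at least $\phi_n(j)+\phi_n(k)$, where
\[
\phi_n(k)=\begin{cases}C_1^2\alpha_n^2,&k\text{ is regular and in phase }n,\\
-CC_1^2\alpha_n^2,&k\in\cX_{n-1}\cup\cX_n,\\0,&\text{otherwise.}\end{cases}
\]
If $k$ is regular and in phase $n$, the equalizers and the negative terms from Lemma~\ref{engine}(c) lower $G(j,k)$ by at most $C\alpha_n^2$. Fix $C_1$ so that $C_1^2$ exceeds this last constant by one.

\medskip\noindent
\emph{Choice of $C_2$.} By \eqref{equal} and Lemma~\ref{reserve}, the sequences $p^k$ and $d^k$, $k\ge1$, are nonincreasing in phase $0$.

Let $n\ge1$, and let $k_1=N_{n-1}+1$ be the first index of phase $n$. Without the pulse, $(p^k)^2$ and $(d^k)^2$ are $O(\alpha_n^2)$ in this phase, and they are constant from $k_1+1$ and from $k_1+2$ on, respectively. Starting at $k_1$, and in units of $C_2\alpha_n$, the pulse has
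\[
|y^k|=28,8,8,7,\dots,1,0,\dots,\qquad|y^k-y^{k-1}|=28,20,16,1,\dots,1,0,\dots.
\]
So for a large constant $C_2$, both $p^k$ and $d^k$ are nonincreasing within every phase. Moreover, in phase $n$ we have $d^k\le C\alpha_n$ and $p^k\le C(\alpha_n+M)$. For $n<J$ the pulse gives $p^{N_n+1}\ge28C_2\alpha_{n+1}$, and hence $p^{N_n+1}/p^{N_n}\to\infty$.

\medskip\noindent
\emph{Positivity of the gaps.} Families (iii)--(v), together with the negative terms from Lemma~\ref{engine}(c), contribute at least $\Phi(j)+\Phi(k)$ to $G(j,k)$. Here $\Phi(*)=0$, $\Phi=1$ at regular indices, and $\Phi=-C\alpha_{n+1}^2$ on $\cX_n$ for $-1\le n<J$.

Suppose that $j$ or $k$ lies in $\cX_n$. If $n=-1$, the starting block adds at least $cC_3^2$. If $n\ge0$, the positive term from Lemma~\ref{engine}(c) adds $cL\alpha_n^2=c\delta^{-2}\alpha_{n+1}^2$. Choose $C_3$ large and $\delta$ small, so that these amounts exceed $2C\alpha_{n+1}^2+1$. Then every gap of the full sum is at least $1$.

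Now replace $\bar\tau_k$ by $\tau_k$, keeping all $\xi_k$ and $g_k$. Outside the carrier, $a_k$ and $\ty^k$ have norm at most $N^{1/10}$ for large $N$. By \eqref{close}, the gaps change by $O(N^{-7/10})$ and remain positive. Thus Lemma~\ref{interp} applies with the weights \eqref{weights}. The resulting matrix $B$ has norm one.

\medskip\noindent
\emph{Algorithm 1 chooses these weights.} Suppose that $k+1$ lies in phase $n$. Then $\sigma\|Ba_k\|=d^{k+1}\le C\alpha_n$. If $n=0$, \eqref{carrier} gives $\|a_k\|\ge cM$. If $n\ge1$, then $k\ge N_{n-1}$, and Lemma~\ref{engine}(b) gives $\|a_k\|\ge c\sqrt L\,\alpha_{n-1}=c\alpha_n/\delta$. Taking $M$ large, and decreasing $\delta$ if necessary, we obtain $\Theta_1>(1+\Upsilon)\Theta_2$ for all $k\le N$. So Step 2 accepts at once, and Step 3 takes its first branch.

Finally, scale the entire sum by a small factor so that $p^1\le p^0$ and $d^1\le d^0$. This changes none of the ratios considered above. The safeguard then fires exactly at $N_0,\dots,N_{J-1}$, because $(s_k)$ is bounded. By induction on $k$, Algorithm 1 generates the weights \eqref{weights} and the prescribed trajectory.

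\medskip\noindent
\emph{The last step.} Before the final scaling, \eqref{carrier} gives $R^2\le CM^2N$, since the other blocks have bounded initial data. Lemma~\ref{engine}(b) with $n=J$ gives
\[
\|a_N\|^2\ge cL\alpha_J^2=c\,\delta^{2J}L^{J+1}.
\]
Since $\|v^N-v^{N+1}\|\ge\sigma\|a_N\|$, $\res(\tilde w^N)\ge\tau_{\min}\|a_N\|$ and $L\ge c\log\log N$, the theorem follows.\qed

\section{Conclusion}

We have determined how far the convergence theorem of \cite{Wang} can be strengthened into a uniform last-iterate rate. Under (H1) and (H2), over problems with bounded $\cond(A)$ and runs with at most $J$ firings, the worst squared KKT residual has the exact order $R^2(\log\log N)^{J+1}/N$. The upper bound holds for all admissible parameters. The growth in the examples takes place in the optimality residual of the linearized block, which neither monitored quantity measures.

The examples depend on $N$, and so does their dimension. We do not claim that one fixed problem attains the lower bound for all $N$. Indeed, Theorem~\ref{upper} gives $o(\log\log N/N)$ along every run with bounded weights. Our bounds give no asymptotic rate for runs in which the safeguard fires infinitely often.

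\end{document}
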